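# Sparse Recovery in Less Than One Matrix–Vector Product without Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding algorithms for sparse linear inverse problems multiply by the whole $m\times n$ measurement matrix in every iteration, and their analysis relies on the restricted isometry property. We show that neither is needed. We propose a sampled thresholding algorithm with memory (STAM), which accumulates one-entry estimates of past gradients and chooses dynamically which columns to examine. For every matrix with normalized columns and the robust null space property of order $k$, STAM attains the error bound of basis pursuit, up to constants, in an expected number of $O(kn+km\log(1/\varepsilon))$ operations. Here $\varepsilon$ is the relative accuracy, and the implied constant depends only on the null space constants. The leading term is independent of $m$ and $\varepsilon$, and it is smaller than the cost of one dense matrix–vector product by a factor of order at least $\log(n/k)$. The error bound holds in every run; only the running time is random. Noiseless sparse signals are recovered exactly in $O(kn+k^3m)$ expected operations, whatever their dynamic range. We also prove that the term $kn$ is optimal among all randomized algorithms.

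## 1. Introduction

The sparse linear inverse problem asks for a vector $x\in\mathbb R^n$, which is $k$-sparse or nearly so, from the measurements
$$y=Ax+\nu, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $m\le n$, and $\nu$ is noise. Specially designed matrices can be decoded very quickly [14], but in most inverse problems the matrix is given. This paper determines the order of the cost of recovery in that case, when $n$ is large.

Thresholding methods [5, 12, 23] are among the cheapest solvers for (1.1). Sun, Zhao, Zhou and Huang [22] recently lowered the cost of optimal $k$-thresholding [23] with their dynamic thresholding algorithm with memory (DTAM). It sums past gradients, selects a variable number of indices, and solves subproblems of dimension at most $2k$. Two obstacles remain, and they are common to this class of methods. Each iteration computes a full gradient at cost $mn$, which dominates once the subproblems are small. Moreover, convergence is proved under the restricted isometry property (RIP), in [22] with $\delta_{3k}$ below $1/4$.

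Basis pursuit needs less. Its error bound
$$\|\hat x-x\|_2\le C\big(\sigma_k(x)/\sqrt k+\|\nu\|_2\big), \tag{1.2}$$
where $\sigma_k(x)$ is the $\ell_1$-error of best $k$-term approximation, holds under the robust null space property [13, Theorem 4.22]. This covers strongly correlated and heavy-tailed matrices for which the RIP fails [11, 20]. Restarted first-order methods converge linearly under null space conditions [21], but they use many matrix–vector products. Nearly linear time is known for semi-random extensions of RIP matrices [17].

The closest earlier work concerns sampling. Clarkson, Hazan and Woodruff [10] solve $\ell_1$–$\ell_2$ matrix games to accuracy $\Delta$ in time $O((m+n)\Delta^{-2}\log n)$, with an extra pass over the matrix if the answer must be certain. Randomized methods for $\ell_1$-minimization appear in [16], and bandit-based index selection for greedy methods in [19]. Halving the recovery error calls for $\Delta\asymp k^{-1/2}$, so restarting the method of [10] would cost about $kn\log n\log(1/\varepsilon)$. For $m\asymp k\log n$, this is no better than using full gradients.

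Starting from the three devices of DTAM, namely memory, dynamic selection and reduction to a small index set, we remove both obstacles. Under the robust null space property alone, the proposed algorithm STAM attains (1.2) in
$$O\big(kn+km\log(1/\varepsilon)\big)$$
expected operations (Theorem 3.5). The second term is what gradient descent would spend on a well-conditioned problem whose support is already known. The first is the price of finding the support, and it cannot be lowered (Theorems 4.1 and 4.2). The algorithm has three main features.

(i) Each column remembers an estimate of its accumulated gradient. It is examined at a rate inversely proportional to the squared distance of this estimate from a threshold. This removes the factor $\log n$, and it uses no upper bound on $A$ other than the column norms.

(ii) The effort spent outside the current support is halved after a success and doubled after a failure. The efforts needed at all scales sum to a constant times the largest possible one. This removes the factor $\log(1/\varepsilon)$ from the leading term.

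(iii) Progress is certified using only the selected columns, so that no pass over the matrix is ever made.

Section 2 contains the basic inequalities and the algorithm. Section 3 gives its analysis, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminary and Algorithms

Let $N=\{1,\dots,n\}$ and $\overline S=N\setminus S$. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. By $\mathcal L_k(z)$ we denote a set of $k$ indices of largest magnitude in $z$, and $\sigma_k(z)=\|z_{\overline{\mathcal L_k(z)}}\|_1$. The columns of $A$ are $A_j$, and $\mathbf e_j$ is the $j$th unit vector. The restricted isometry constant $\delta_s$ is the least $\delta$ such that $|\|Av\|_2^2-\|v\|_2^2|\le\delta\|v\|_2^2$ for all $s$-sparse $v$.

We count operations in the real-number model. An arithmetic operation (including floor, square root and logarithm), a uniform random number, and the reading of one entry of $A$ each cost one unit. The matrix is not preprocessed.

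### 2.1. Basic inequalities

**Definition 2.1** [13]. Let $0\le\rho<1$. The matrix $A$ has the *robust null space property* of order $k$ with constants $(\rho,\tau)$ if
$$\|h_S\|_2\le\frac{\rho}{\sqrt k}\|h_{\overline S}\|_1+\tau\|Ah\|_2\qquad\text{for all }h\in\mathbb R^n,\ |S|\le k. \tag{2.1}$$
We write $A\in\mathcal N_k(\rho,\tau)$ if, in addition, $\|A_j\|_2\le1$ for all $j$.

For such a matrix, $\tau\ge1$ and $k\le m$. The class includes, after scaling, all matrices obeying the sharp RIP bounds of Cai and Zhang [7], such as $\delta_{2k}<1/\sqrt2$ or $\delta_{3k}<\sqrt{2/3}$. We include a short proof of this known fact.

**Lemma 2.2.** *Let $t>1$, let $tk$ be an integer, and let $\delta=\delta_{tk}<\sqrt{(t-1)/t}$. Then (2.1) holds with $\rho=\delta/\sqrt{(1-\delta^2)(t-1)}<1$ and $\tau=\sqrt{1+\delta}/(1-\delta)$.*

**Proof.** By [7, Lemma 1.1], a vector with $\ell_\infty$-norm at most $\gamma$ and $\ell_1$-norm at most $s\gamma$ is a convex combination of $s$-sparse vectors supported in its support and having $\ell_\infty$-norm at most $\gamma$.

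Put $s=(t-1)k$, $\gamma=\|h_{\overline S}\|_1/s$, $B=\gamma\sqrt s$ and $T=S\cup\{j:|h_j|>\gamma\}$. Then $h_{\overline T}$ is a convex combination of $(s-|T\setminus S|)$-sparse vectors $v$ supported in $\overline T$ with $\|v\|_2\le B$. For each of them,
$$\langle Ah_T,A(h_T+v)\rangle\ge\|h_T\|_2^2-\delta\|h_T\|_2\sqrt{\|h_T\|_2^2+B^2}.$$
Averaging gives $\|h_T\|_2-\delta\sqrt{\|h_T\|_2^2+B^2}\le\sqrt{1+\delta}\,\|Ah\|_2$. As a function of $\|h_T\|_2$, the left side vanishes at $\delta B/\sqrt{1-\delta^2}$ and has slope at least $1-\delta$. This yields (2.1). ∎

For $A\in\mathcal N_k(\rho,\tau)$, define
$$\alpha=\frac{1-\rho}{1+\rho},\qquad \mu=\frac1{4\tau\sqrt k},\qquad E(h)=\|Ah\|_2+\mu\|h\|_1,$$
$$F(z)=\|y-Az\|_2+\mu\|z\|_1,\qquad \Lambda(z)=\|y-Az\|_2+\mu\,\sigma_k(z).$$
Thus $F$ is the square-root lasso objective [4], and we write $F_*=\min F$. The number $\Lambda(x)=\|\nu\|_2+\mu\sigma_k(x)$ is the noise level. The value $\Lambda(z)$ can be computed from the columns in the support of $z$. The following lemma, which uses standard null space arguments, shows that it certifies the error of $z$.

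**Lemma 2.3.** *Let $A\in\mathcal N_k(\rho,\tau)$, $y=Ax+\nu$, $z\in\mathbb R^n$ and $h=z-x$. Then*

(i) $\|h\|_2\le8\tau E(h)$;

(ii) $\frac\alpha2E(h)\le F(z)-F(x)+2\Lambda(x)$;

(iii) $\Lambda(z)-\Lambda(x)\le E(h)\le\frac2\alpha\big(\Lambda(z)+\Lambda(x)\big)$.

**Proof.** For $T=\mathcal L_k(h)$ we have $\|h_{\overline T}\|_2\le\|h\|_1/\sqrt k$. Hence (2.1) gives $\|h\|_2\le2\|h\|_1/\sqrt k+\tau\|Ah\|_2$, which implies (i).

Let $S=\mathcal L_k(x)$. The triangle inequality gives $\|z\|_1-\|x\|_1\ge\|h\|_1-2\|h_S\|_1-2\sigma_k(x)$, and (2.1) gives $(1+\rho)\|h_S\|_1\le\rho\|h\|_1+\tau\sqrt k\|Ah\|_2$. Therefore
$$\mu(\|z\|_1-\|x\|_1)\ge\alpha\mu\|h\|_1-\tfrac12\|Ah\|_2-2\mu\sigma_k(x). \tag{2.2}$$
Adding $\|y-Az\|_2-\|\nu\|_2\ge\|Ah\|_2-2\|\nu\|_2$ proves (ii).

The first inequality in (iii) is the triangle inequality. For the second, add (2.2) to the same inequality with $x$ and $z$ interchanged:
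$$\alpha\mu\|h\|_1\le\tfrac12\|Ah\|_2+\mu\sigma_k(x)+\mu\sigma_k(z).$$
It remains to use $\|Ah\|_2\le\|y-Az\|_2+\|\nu\|_2$. ∎

### 2.2. Sampling tools

We use the one-entry estimator of [10]. Given $u\in\mathbb R^m$ with $\|u\|_2\le1$, draw a row $l$ with probability $u_l^2/\|u\|_2^2$ and put $\hat g=A_{lj}\|u\|_2^2/u_l$. If $u=0$, put $\hat g=0$. Direct computation gives
$$\mathbb E\hat g=\langle u,A_j\rangle,\qquad \mathbb E\hat g^2\le\|u\|_2^2\|A_j\|_2^2\le1. \tag{2.3}$$

We also use a known data structure.

**Lemma 2.4** [15, 18]. *After initialization in linear time, a list of nonnegative weights can be maintained so that changing one weight, and drawing an index with probability proportional to its weight, each take constant expected time.*

A binary tree of partial sums may be used instead. It costs a factor $\log n$ in bookkeeping and does not change the number of entries read.

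### 2.3. Algorithms

The inner procedure improves a vector $a$ supported in a set $V$ with $|V|=k$. Its parameters are a radius $\omega$, a tolerance $\lambda\in(0,\omega]$ and an effort $q\in(0,1]$.

Let $J=N$ if $\sqrt q\,\omega\ge\lambda$, and $J=V$ otherwise. Put $\omega_j=\omega$ for $j\in V$ and $\omega_j=\sqrt q\,\omega$ for $j\in J\setminus V$. For a signed index $i=(j,s)\in I:=J\times\{-1,1\}$, define
$$\omega_i=\omega_j,\qquad b_i=s\,\omega_j\,(A_j,\ \mathbf e_j|_V)\in\mathbb R^m\times\mathbb R^V,\qquad \beta_i=\lambda+\mu\omega_j\mathbf 1_{\{j\notin V\}}.$$
An additional index $0$ carries $b_0=(Aa-y,\ \bar a)$, where $\bar a\in\mathbb R^V$ is obtained by clipping the entries of $a$ to $[-\omega/\sqrt k,\omega/\sqrt k]$. Finally, put
$$\Sigma^2=\sum_{i\in I}\omega_i^2,\qquad K=\big\lceil(600\Sigma/\lambda)^2\big\rceil,\qquad \pi=\omega^2/\Sigma^2,\qquad L=\Sigma\sqrt K,$$
$$\mathcal U=\{(u,\xi)\in\mathbb R^m\times\mathbb R^V:\ \|u\|_2\le1,\ \|\xi\|_\infty\le\mu\}.$$
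We set $\xi_j=0$ for $j\notin V$.

> **Algorithm 1. Sampling with memory, $\mathrm{SM}(a,V,\omega,\lambda,q)$**
>
> Set $r=0$, $c_i=0$ for $i\in I\cup\{0\}$, $d_0=1$, and $d_i=\Sigma/\omega_i$ for $i\in I$. Perform S1–S3 $K$ times.
>
> **S1.** Let $U=(u,\xi)$ be the projection of $r/L$ onto $\mathcal U$. Draw $i\in I\cup\{0\}$ with probability proportional to $d_i^{-2}$.
>
> **S2.** If $i=(j,s)\ne0$, draw the estimate $\hat g$ of $\langle u,A_j\rangle$ and set
> $$w=\frac{d_i}{3\sqrt K}\Big(s(\hat g+\xi_j)+\frac{\beta_i}{\omega_i}\Big),\qquad d_i\leftarrow d_i(1+w+w^2).$$
>
> **S3.** Independently, with probability $\pi$, set $c_i\leftarrow c_i+1/\pi$ and $r\leftarrow r+b_i/\pi$.
>
> Return $z=a+c_0^{-1}\sum_{i=(j,s)\in I}c_i\,s\,\omega_j\mathbf e_j$ if $c_0>0$, and $z=a$ otherwise.

> **Algorithm 2. Sampled thresholding algorithm with memory (STAM)**
>
> Input $(A,y,k,\rho,\tau)$ and a tolerance $\varepsilon$. Set $p=0$, $x^0=0$ and $q=1$. Repeat S1–S3.
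>
> **S1.** Let $R_p=\Lambda(x^p)$ and $V_p=\mathcal L_k(x^p)$. If $R_p\le\varepsilon$, return $x^p$.
>
> **S2.** Compute $z=\mathrm{SM}\big((x^p)_{V_p},\,V_p,\,800R_p/(\alpha\mu),\,\alpha R_p/8,\,q\big)$.
>
> **S3.** If $\Lambda(z)\le R_p/2$, accept $z$: set $x^{p+1}=z$, $p\leftarrow p+1$ and $q\leftarrow q/2$. Otherwise set $q\leftarrow\min\{2q,1\}$.

One execution of S2–S3 in STAM is called a *trial*.

**Remark 2.5.** In SM, the index $i$ is drawn at a rate proportional to $d_i^{-2}$, and $d_i$ then moves, to first order, by a multiple of $d_i^2$ times a gradient estimate. Hence $d_i$ tracks a sum of past gradients, as the search direction of DTAM does, and measures its distance from a threshold. Inverse-square weights come from the minimax bandit strategy of Audibert and Bubeck [1]. A quadratic multiplier for unbounded estimates was used in [10]. Step S2 reads a single entry, and a whole column is read only in the rare updates of S3.

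## 3. Error bound and complexity of STAM

We first establish four technical results. The first concerns SM and does not use the null space property.

**Lemma 3.1.** *Let $\|A_j\|_2\le1$ for all $j$, $k\le m$, $0\le\mu\le k^{-1/2}$ and $\|Aa-y\|_2\le\omega$. The expected cost of SM is*
$$O\big(km+(\omega/\lambda)^2(m+qn)\big). \tag{3.1}$$
*Suppose that some $\bar x$ supported in $J$ satisfies*
$$\sum_{j\in J}\frac{|\bar x_j-a_j|}{\omega_j}\le\frac1{100},\qquad \|(\bar x-a)_V\|_\infty\le\frac{\omega}{\sqrt k},\qquad F(\bar x)\le F_*+\frac\lambda{100}. \tag{3.2}$$
*Then the output satisfies $F(z)\le F_*+\lambda$ with probability at least $3/4$.*

**Proof.** Initialization costs $O(km+|I|)$, and $|I|\le\Sigma^2/\lambda^2\le K$. The point $U$ and the table for drawing rows are recomputed only when $r$ changes, at cost $O(m)$. This happens $K\pi=O(\omega^2/\lambda^2)$ times in expectation. By Lemma 2.4, all other work takes constant expected time per step. Since $\Sigma^2\le2\omega^2(k+qn)$, we obtain (3.1).

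The proof of the second assertion has three parts. Put
$$\beta_0=\mu\|a-\bar a\|_1-F_*,\qquad \ell_i=\langle U,b_i\rangle+\beta_i\quad(i\in I\cup\{0\}),\qquad Z=1+\sum_{i\in I}d_i^{-2},$$
where $U$ and $d$ are taken at the beginning of a step. One-step expectations below are conditional on the past.

*Part I. A potential that controls the output.* Let
$$H(r)=L+\max_{U'\in\mathcal U}\Big\{\langle U',r\rangle-\frac L2\|U'\|_2^2\Big\},\qquad G=H(r)+\sum_{i\in I\cup\{0\}}c_i\beta_i .$$
The maximizer is $U$. It is the gradient of $H$ and is a $1/L$-Lipschitz function of $r$. Since $\|U'\|_2^2\le2$ on $\mathcal U$, we have $H(r',r'')\ge\|r'\|_2+\mu\|r''\|_1$.

At every step $r=\sum_ic_ib_i$. If $c_0>0$ and $z$ denotes the current output, this means
$$r=c_0\big(Az-y,\ \bar a+(z-a)|_V\big).$$
We also have
$$\|z_V\|_1\le\|\bar a+(z-a)|_V\|_1+\|a-\bar a\|_1,\qquad c_0\|z_{\overline V}\|_1\le\sum_{i=(j,s),\,j\notin V}c_i\omega_j .$$
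Consequently
$$G\ge c_0\big(F(z)-F_*\big)+\lambda\sum_{i\in I}c_i\ge0. \tag{3.3}$$
This also holds when $c_0=0$, because $H\ge0$.

All the vectors $b_i$, including $b_0$, satisfy $\|b_i\|_2^2\le2\omega^2$. Given that $i$ is drawn, the smoothness of $H$ bounds the expected increment of $G$ by $\ell_i+\|b_i\|_2^2/(2L\pi)\le\ell_i+\Sigma/\sqrt K$. Averaging over $i$ gives
$$\mathbb E\,\Delta G\le\frac1Z\Big(\ell_0+\sum_{i\in I}d_i^{-2}\ell_i\Big)+\frac{\Sigma}{\sqrt K}. \tag{3.4}$$

*Part II. A potential for the memory.* For $i=(j,s)\in I$, put $c_i^*=\max\{s(\bar x_j-a_j),0\}/\omega_j$. By (3.2), $\sum_{i\in I}c^*_i\le1/100$. Define
$$\Phi=3\sqrt K\sum_{i\in I}\omega_i\big(d_i^{-1}+c_i^*d_i\big).$$
Given that $i\in I$ is drawn, (2.3) and the bounds $\mu\le1$, $\lambda\le\omega_i$ yield
$$\mathbb Ew=\frac{d_i\ell_i}{3\sqrt K\,\omega_i},\qquad \mathbb Ew^2\le\frac{d_i^2(1+\mu+\lambda/\omega_i)^2}{9K}\le\frac{d_i^2}{K}.$$
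For every real $w$ we have $1+w+w^2>0$ and $(1+w+w^2)^{-1}\le1-w+w^2$. The expected increment of $\Phi$, given $i$, is therefore at most
$$(c_i^*d_i^2-1)\ell_i+\frac{d_i^2}{K}\cdot3\sqrt K\,\omega_i\big(d_i^{-1}+c_i^*d_i\big).$$
Multiplying by $d_i^{-2}/Z$, summing, and using $Z\ge1$, we obtain
$$\mathbb E\,\Delta\Phi\le\frac1Z\sum_{i\in I}(c_i^*-d_i^{-2})\ell_i+\frac\Phi K. \tag{3.5}$$

*Part III. Combining the potentials.* For $j\in V$,
$$|\bar a_j+\bar x_j-a_j|+|a_j-\bar a_j|=|\bar x_j|.$$
This is trivial if $a_j$ was not clipped. If it was clipped, the second condition in (3.2) shows that the two numbers inside the absolute values on the left cannot have opposite signs.

Since $b_0+\sum_{i\in I}c_i^*b_i=(A\bar x-y,\ \bar a+(\bar x-a)|_V)$ and $U\in\mathcal U$, it follows that
$$\ell_0+\sum_{i\in I}c_i^*\ell_i\le F(\bar x)-F_*+\lambda\sum_{i\in I}c_i^*\le\frac\lambda{50}.$$
Let $\Psi=G+\Phi$. Adding (3.4) and (3.5), and using $G\ge0$, gives
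$$\mathbb E\,\Delta\Psi\le\frac{\lambda}{50}+\frac\Sigma{\sqrt K}+\frac\Psi K .$$
Initially $\Psi\le L+3.03\,\Sigma\sqrt K\le5\Sigma\sqrt K$. After $K$ steps, by the choice of $K$,
$$\mathbb E\Psi\le e\big(6\Sigma\sqrt K+\lambda K/50\big)\le0.03\,e\,\lambda K .$$

Let $c=\sum_{i\in I\cup\{0\}}c_i$ at termination. The variable $\pi c$ is binomial with mean $K\pi\ge600^2$, so Chebyshev's inequality gives $\mathbb P(c<K/2)\le0.01$. If $F(z)>F_*+\lambda$, then $\Psi\ge\lambda c$ by (3.3). By Markov's inequality, this event has probability at most $0.01+0.06e<1/4$. ∎

From now on, $A\in\mathcal N_k(\rho,\tau)$ and $y=Ax+\nu$. The effort required at $x^p$ is determined by the part of $x$ that lies outside $V_p$. For $R_p>0$, define
$$q_p^*=\Big(\frac{\alpha\mu\,\|x_{\overline{V_p}}\|_1}{4R_p}\Big)^2. \tag{3.6}$$

**Lemma 3.2.** *Suppose that $R_p>0$ and $\Lambda(x)\le\alpha R_p/3200$. Then $q_p^*\le1$. A trial at $x^p$ has expected cost $O(\alpha^{-4}\tau^2k(m+qn))$, and if $q\ge q_p^*$, it is accepted with probability at least $3/4$.*

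**Proof.** Write $R=R_p$, $V=V_p$, $a=(x^p)_V$ and $h=x^p-x$. Recall that $\omega=800R/(\alpha\mu)$ and $\lambda=\alpha R/8$, so that $\Lambda(x)\le\lambda/400$.

Since the columns have norm at most one,
$$\|Aa-y\|_2\le\|Ax^p-y\|_2+\sigma_k(x^p)\le R/\mu\le\omega .$$
The cost now follows from (3.1), as $\omega/\lambda=6400/(\alpha^2\mu)$. The output $z$ has at most $k$ nonzeros plus one for each update of $r$, so $\Lambda(z)$ and $\mathcal L_k(z)$ are computed within the same bound.

Lemma 2.3 gives $E(h)\le3R/\alpha$, and hence
$$\|h\|_1\le\frac{3R}{\alpha\mu}\le\frac\omega{200},\qquad \|h\|_2\le\frac{24\tau R}\alpha\le\frac{\omega}{\sqrt k}. \tag{3.7}$$
Moreover,
$$\frac{\sqrt{q_p^*}\,\omega}{200}=\|x_{\overline V}\|_1\le\|h\|_1+\sigma_k(x^p)\le\frac{4R}{\alpha\mu}=\frac\omega{200},$$
so $q_p^*\le1$. Applying Lemma 2.3(ii) to a minimizer of $F$ shows that $F(x)\le F_*+\lambda/200$.

Let $q\ge q_p^*$. If $\sqrt q\,\omega\ge\lambda$, then $\bar x=x$ satisfies (3.2). Otherwise $\|x_{\overline V}\|_1\le\lambda/200$, so that $F(x_V)\le F(x)+\lambda/200$, and $\bar x=x_V$ satisfies (3.2). In both cases Lemma 3.1 gives $F(z)\le F(x)+\lambda$ with probability at least $3/4$. On this event, Lemma 2.3(ii) and (iii) imply
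$$\Lambda(z)\le\Lambda(x)+\frac2\alpha\big(\lambda+2\Lambda(x)\big)\le R/2. \qquad ∎$$

The next two lemmas show that the required efforts have a bounded sum, however many scales the signal has.

**Lemma 3.3.** *Let $t\in\mathbb R^k$, and let $B_0,\dots,B_{P-1}>0$ satisfy $B_{p+1}\le B_p/2$. If the sets $M_p\subseteq\{1,\dots,k\}$ satisfy $\|t_{M_p}\|_2\le B_p$, then*
$$\sum_{p<P}\|t_{M_p}\|_1^2/B_p^2\le29k .$$

**Proof.** We may assume $0\le t_1\le\dots\le t_k$. Let $T_p$ be the longest initial segment with $\|t_{T_p}\|_2\le2B_p$, and put $T_P=\emptyset$. We claim that $\|t_{M_p}\|_1\le\frac43\|t_{T_p}\|_1$.

This is clear if $M_p\subseteq T_p$. Otherwise the first entry $t'$ after $T_p$ satisfies $0<t'\le B_p$, and so $\|t_{T_p}\|_2^2\ge3B_p^2$. The claim then follows from
$$t'\,\|t_{M_p\setminus T_p}\|_1\le B_p^2\le\tfrac13\|t_{T_p}\|_2^2\le\tfrac13\,t'\,\|t_{T_p}\|_1 .$$

The sets $T_p$ are nested, so the numbers $k_l=|T_l\setminus T_{l+1}|$ sum to at most $k$. We have $\|t_{T_p}\|_1\le\sum_{l\ge p}2B_l\sqrt{k_l}$. By the Cauchy–Schwarz inequality,
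$$\frac{\|t_{T_p}\|_1^2}{B_p^2}\le4\Big(\sum_{l\ge p}2^{p-l}\sqrt{k_l}\Big)^2\le8\sum_{l\ge p}2^{p-l}k_l .$$
The sum over $p$ is at most $16k$, and $(4/3)^2\cdot16<29$. ∎

**Lemma 3.4.** *If $R_p>0$ and $R_p\ge2\Lambda(x)$ for all $p<P$, then $\sum_{p<P}q_p^*\le1200$.*

**Proof.** Let $S=\mathcal L_k(x)$ and $h=x^p-x$. Choose a bijection $j\mapsto j'$ from $S\setminus V_p$ onto $V_p\setminus S$. Since $|x^p_j|\le|x^p_{j'}|$, we have $|x_j|-|x_{j'}|\le|h_j|+|h_{j'}|$.

Let $M_p=\{j\in S\setminus V_p:|x_j|>2|x_{j'}|\}$. On this set $|x_j|\le2(|h_j|+|h_{j'}|)$. Lemma 2.3 gives $\|h\|_2\le24\tau R_p/\alpha$, so
$$\|x_{M_p}\|_2\le\sqrt8\,\|h\|_2\le B_p:=72\tau R_p/\alpha .$$
The other entries of $x$ in $S\setminus V_p$ have $\ell_1$-norm at most $2\sigma_k(x)$. Thus $\|x_{\overline{V_p}}\|_1\le\|x_{M_p}\|_1+3\sigma_k(x)$, and (3.6) gives
$$\sqrt{q_p^*}\le\frac{9}{2\sqrt k}\,\frac{\|x_{M_p}\|_1}{B_p}+\frac{\Lambda(x)}{R_p}.$$
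Since $R_{p+1}\le R_p/2$, the squares of the last terms sum to at most $1/3$. Applying Lemma 3.3 to the entries of $x$ in $S$, we obtain
$$\sum_{p<P}q_p^*\le2\Big(\frac{81}4\cdot29+\frac13\Big)<1200. \qquad ∎$$

We can now prove the main result.

**Theorem 3.5.** *Let $A\in\mathcal N_k(\rho,\tau)$ and $y=Ax+\nu$, where $x\in\mathbb R^n$ and $\nu\in\mathbb R^m$ are arbitrary. In every run, all iterates of STAM satisfy*
$$\|x^p-x\|_2\le\frac{16\tau}{\alpha}\big(R_p+\|\nu\|_2\big)+\frac4\alpha\,\frac{\sigma_k(x)}{\sqrt k},\qquad R_p\le2^{-p}\|y\|_2. \tag{3.8}$$
*If $\varepsilon>0$ and $\varepsilon\ge3200\,\Lambda(x)/\alpha$, then STAM stops almost surely, its output is within $24\tau\varepsilon/\alpha$ of $x$ in the $\ell_2$-norm, and its expected number of operations is at most*
$$C\alpha^{-4}\tau^2k\Big(n+m\log\Big(2+\frac{\|y\|_2}{\varepsilon}\Big)\Big), \tag{3.9}$$
*where $C$ is an absolute constant.*

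**Proof.** *Part I. The error.* We have $R_0=\|y\|_2$, and each acceptance at least halves $R_p$. The error bounds follow from Lemma 2.3(i) and (iii). If $\|y\|_2\le\varepsilon$, nothing else needs to be shown. Otherwise at most $P=\lceil\log_2(\|y\|_2/\varepsilon)\rceil$ trials are accepted. Lemmas 3.2 and 3.4 apply to all iterates at which a trial is made.

*Part II. The number of trials.* The effort $q$ is always a power of two. It starts at $1$ and decreases only upon acceptance. Hence at most $P$ trials with $q<1$ are rejected. A trial with $q=1$ is accepted with conditional probability at least $3/4$, so the expected number of these trials is at most $4P/3$. The expected total number of trials is therefore at most $4P$.

*Part III. The total effort.* Let $q_t$ be the effort of the $t$th trial, with $q_t=0$ after termination. Put $Q=\mathbb E\sum_tq_t$, which is finite by Part II. Call a trial at $x^p$ *deficient* if $q_t<q_p^*$. For a trial that is not deficient, Lemma 3.2 gives
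$$\mathbb E[q_{t+1}\mid\text{past}]\le\frac34\cdot\frac{q_t}2+\frac14\cdot2q_t=\frac78\,q_t .$$
For a deficient trial, $q_{t+1}\le2q_t$. The deficient trials at one iterate $x^p$ use distinct powers of two below $q_p^*$, so their efforts sum to at most $2q_p^*$. Lemma 3.4 holds in every run, and thus
$$Q\le1+\tfrac78\,Q+4\cdot1200 .$$
So $Q$ is bounded by an absolute constant. By Lemma 3.2, the total expected cost is $O(\alpha^{-4}\tau^2k(mP+nQ))$, which is (3.9). ∎

**Remark 3.6.** The choice $\varepsilon=3200\Lambda(x)/\alpha$ gives (1.2). The tolerance enters STAM only through the stopping test. Thus the iterates reach this accuracy within the expected time (3.9) even if the noise level is unknown, and by (3.8) they never lose it.

**Remark 3.7.** Property (2.1) forces $m\ge c_\rho\,k\log(en/k)$; see [13, Chapter 11]. For fixed $\rho$ and $\tau$, the ratio of (3.9) to $mn$ is therefore
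$$O\Big(\frac1{\log(en/k)}+\frac kn\log\Big(2+\frac{\|y\|_2}{\varepsilon}\Big)\Big).$$
It tends to zero as $n/k\to\infty$, as long as the number of digits required is $o(n/k)$.

This applies to matrices that are far from any restricted isometry. For example, take $m\ge Ck\log n$ independent centered Gaussian rows with unit variances and all correlations equal to $1/2$. By [20, Theorem 1], the rescaled matrix belongs with high probability to $\mathcal N_k(1/2,\tau)$ for an absolute $\tau$. Yet the Gram matrix of $k\ge2$ of its columns has condition number of order $k$.

For noiseless data, the least-squares step of DTAM removes the accuracy from the bound altogether. Modify STAM as follows. For each new iterate $x^p$, including $x^0$, compute $V_p$ and a minimizer $\tilde x$ of $\|y-Av\|_2$ over vectors $v$ supported in $V_p$. If $\Lambda(\tilde x)<\Lambda(x^p)$, replace $x^p$ by $\tilde x$ before evaluating $R_p$, and keep $V_p$.

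**Corollary 3.8.** *Let $A\in\mathcal N_k(\rho,\tau)$ and $y=Ax$ with $x$ $k$-sparse. The modified algorithm with $\varepsilon=0$ returns $x$ exactly, after an expected number of $O(\tau^2kn+\tau^4k^3m)$ operations. The implied constant depends only on $\rho$.*

**Proof.** The set $V_p$ still indexes $k$ largest entries of $x^p$, and still $R_{p+1}\le R_p/2$. Hence Lemmas 3.2 and 3.4 remain valid, with $\Lambda(x)=0$. Now
$$R_p\le\|y-Ax_{V_p}\|_2\le\|x_{\overline{V_p}}\|_1,$$
so $q_p^*\ge(\alpha\mu/4)^2$ whenever $R_p>0$. By Lemma 3.4, there are at most $P=O(\tau^2k/\alpha^2)$ such iterates. When $R_p=0$, Lemma 2.3 gives $x^p=x$. Parts II and III of the preceding proof apply with this $P$, and each least-squares problem costs $O(mk^2)$. ∎

## 4. Lower bounds

We now show that the term $kn$ is unavoidable. The algorithms in this section know $y$, may be randomized and adaptive, and have unlimited computing power. Only the entries of $A$ that they read are counted. We may assume that no entry is read twice. The letters $C$ and $c$ denote positive absolute constants.

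The first bound holds down to the optimal number of measurements. Its proof uses the change-of-measure argument for bandits [2]. Hidden sets of biased columns were used for related regression lower bounds in [8, 9].

**Theorem 4.1.** *Let $n\ge4k$ and $m\ge Ck\log(en/k)$. Suppose that, for every $A\in\mathcal N_k(1/2,9)$, every $k$-sparse $x$ and every $\|\nu\|_2\le\eta$, an algorithm given $(y,\eta)$ has probability at least $3/4$ of reading at most $Q$ entries and returning $\hat x$ with $\|\hat x-x\|_2\le C_0\eta$. Then $Q\ge c\,kn/C_0^2$.*

**Proof.** Let $A=B/\sqrt m$, where $B$ has independent uniform $\pm1$ entries. With probability at least $0.98$ we have $\delta_{2k}\le1/4$ [3], and then $A\in\mathcal N_k(1/2,9)$ by Lemma 2.2.

Take $k$ disjoint blocks of $d=\lfloor n/k\rfloor$ columns. Choose $j_b$ uniformly and independently in block $b$, and put $x=k^{-1/2}\sum_b\mathbf e_{j_b}$. Let $\eta=1/(4C_0)$, $\gamma=\eta/10$ and $\nu=\gamma\zeta/\sqrt m$, where the $\zeta_l$ are independent with density $e^{-|t|}/2$. Since $\mathbb E\|\nu\|_2^2=\eta^2/50$, we have $\|\nu\|_2\le\eta$ with probability at least $0.98$. So with probability at least $2/3$, the algorithm reads at most $Q$ entries and $\|\hat x-x\|_2\le1/4$.

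Let $\hat\jmath_b$ maximize $\hat x_j$ over block $b$. Call the block *solved* if $\hat\jmath_b=j_b$ and at most $t=8Q/k$ of its entries are read. A block with $\hat\jmath_b\ne j_b$ contributes at least $1/(2k)$ to the squared error. On the above event, at most $k/8$ blocks are wrong and at most $k/8$ are read more than $t$ times. The expected fraction of solved blocks is thus at least $\frac23\cdot\frac34=\frac12$.

Fix $b$. Condition on the columns outside this block, on the other indices $j_{b'}$, and on $v=B_{j_b}/\sqrt k+\gamma\zeta$. These determine $y$, and $j_b$ remains uniform. Let $\mathbb P_j$ be the conditional law given $j_b=j$. Under it, the entries of the block are independent. They are unbiased outside column $j$, while in column $j$ their log-odds are at most $2/(\gamma\sqrt k)$ in magnitude. Let $\mathbb P_0$ be the law under which all of them are unbiased, with the same $y$.

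Stop the algorithm if it attempts more than $t$ reads in the block, and let $T_j$ count its reads in column $j$. By the chain rule, the laws of the transcripts satisfy
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\mathbb E_0T_j\cdot\log\cosh\frac1{\gamma\sqrt k}\le\frac{\mathbb E_0T_j}{2\gamma^2k}.$$
Apply Pinsker's inequality, average over $j$, and use $\sum_jT_j\le t$. The block is solved with probability at most
$$\frac1d+\sqrt{\frac{t}{4\gamma^2kd}} .$$
This must be at least $1/2$. Since $d\ge4$, we obtain $Q\ge\gamma^2k^2d/32\ge\gamma^2kn/40$. ∎

The second bound concerns noiseless data. It also shows that the exponent of $\tau$ in (3.9) cannot be reduced.

**Theorem 4.2.** *Let $\tau\ge9$, $n\ge2$ and $C(k+\tau^2)k\log n\le m\le n$. Suppose that, for every $A\in\mathcal N_k(1/2,\tau)$ and every $k$-sparse $x$, an algorithm given $y=Ax$ has probability at least $3/4$ of reading at most $Q$ entries and returning $x$. Then $Q\ge c\,(k+\tau^2)\,n$.*

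**Proof.** Let $s=\max\{162k,\tau^2/16\}$ and $m'=m-k$. Let $W\in\mathbb R^{m'\times n}$ have independent entries equal to $\sqrt{s/m'}$ with probability $1/s$, and zero otherwise. By Chernoff's inequality and a union bound, the following holds with probability at least $0.98$. Every column has between $(1-\frac1{9\sqrt k})\frac{m'}s$ and $(1+\frac1{9\sqrt k})\frac{m'}s$ nonzeros, and any two columns share at most $m'/(81sk)$ nonzero positions.

On this event $\|Wg\|_2^2\ge\frac89\|g\|_2^2-\|g\|_1^2/(81k)$. This inequality, and summing the entries of $Wg$, give respectively
$$\|g\|_2\le2\|Wg\|_2+\frac{2\|g\|_1}{9\sqrt k},\qquad \Big|\sum_jg_j\Big|\le\sqrt s\,\|Wg\|_2+\frac{\|g\|_1}{9\sqrt k}. \tag{4.1}$$
We use matrices of the form
$$A=\frac12\begin{pmatrix}T\\ W^{X}\end{pmatrix},$$
where $T$ has $k$ rows, $X$ is the support of $x$, and $W^X$ is $W$ with the columns in $X$ set to zero. In both cases below the columns of $A$ have norm at most one. To verify (2.1) with $\rho=1/2$, it suffices to show that
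$$\|h\|_2\le\frac{2\tau}3\|Ah\|_2+\frac{\|h\|_1}{3\sqrt k}\qquad\text{for all }h, \tag{4.2}$$
because $\|h\|_1\le\sqrt k\|h_S\|_2+\|h_{\overline S}\|_1$.

**Case 1.** $s=\tau^2/16$. Let the first row of $T$ consist of ones and the other rows vanish. Let $x=\mathbf e_j$ with $j$ uniform, so that $y$ does not depend on $j$. For $g=h_{\overline X}$ we have $|h_j|\le2\|Ah\|_2+|\sum_lg_l|$ and $\|Wg\|_2\le2\|Ah\|_2$. Thus (4.1) gives (4.2), since $6+2\sqrt s\le2\tau/3$.

Run the algorithm, with the same $y$ and for at most $Q$ reads, on the matrix with $X=\emptyset$. In expectation it meets at most $Q/s$ nonzero entries of $W$. The true run coincides with this one unless one of these entries lies in column $j$. Its probability of success is therefore at most $(Q/s+1)/n$. As this is at least $2/3$, we get $Q\ge sn/2$.

**Case 2.** $s=162k$. Let row $i$ of $T$ be $\mathbf e_{j_i}^T$, where $j_1,\dots,j_k$ are independent and uniform, and let $x=\sum_i\mathbf e_{j_i}$. These indices are distinct with probability at least $1-k^2/n\ge0.98$. In that case $y$ is a fixed vector and $\|h_X\|_2\le2\|Ah\|_2$, so (4.1) gives (4.2), since $6\le2\tau/3$. Given this fixed $y$, the algorithm succeeds with probability at least $0.72$.

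We simulate its first $Q$ reads using access to $T$ alone, generating $W$ ourselves. A read of a zero entry of $W$ is answered at once. A read of a nonzero entry is answered after inspecting the $k$ entries of $T$ in that column. Since $k/s\le1$, the expected number of reads of $T$ is at most $Q$. By Markov's inequality, with probability at least $1/2$ the simulation finds $x$ within $5Q$ reads. On this event at least half of the rows of $T$ are read at most $t=10Q/k$ times.

Fix $i$, and consider the simulation with row $i$ replaced by zeros. This run is independent of $j_i$. Suppose the true run reads row $i$ at most $t$ times and returns a $k$-sparse vector whose support contains $j_i$. Then $j_i$ is among the first $t$ positions probed in that row by the modified run, or in the support of its $k$-sparse output. This has probability at most $(t+k)/n$. Averaging over $i$ gives $1/4\le(t+k)/n$. Since $k\le n/20$, we obtain $Q\ge kn/50$.

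In both cases $Q\ge c\,sn$, which proves the theorem. ∎

## 5. Conclusions

For every matrix with normalized columns and the robust null space property, the accuracy of basis pursuit can be reached in $O(kn+km\log(1/\varepsilon))$ expected operations, and the term $kn$ is optimal. No restricted isometry is required, and no full gradient is computed. Memory allows one-entry gradient estimates to be accumulated, and the dynamic effort rule makes the search cost summable over all scales of the signal.

The result concerns the order of complexity. Our constants are large and have not been optimized, we make no claim about practical speed, and fast transforms may be preferable when they are available. Two questions remain open. When both $k$ and $\tau$ are large, the optimal coefficient of $n$ is only known to lie between the orders $k+\tau^2$ and $\tau^2k$. For algorithms that need only handle noiseless data, our lower bound does not cover $m$ below the order $k^2\log n$.
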